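# Characterizing Policy Iteration: order-regularity is complete, exact realizability is hard

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov Decision Process (MDP) with $n$ states and two actions per state orients the $n$-dimensional cube: the vertices are the policies, and each edge points to the better of its two ends. The result is an Acyclic Unique Sink Orientation (AUSO), meaning that there is no directed cycle and that every face has exactly one sink. Policy Iteration (PI) moves through this cube by switching all improvable states at once. Hansen & Zwick [Han12] observed that the policies it visits form the rows of an *order-regular* matrix: for all rows $i<j$, some column $k$ satisfies

$$A_{i,k}\neq A_{i+1,k}=A_{j,k}=A_{j+1,k}.$$

Hollanders, Gerencsér, Delvenne & Jungers [HGDJ14] study PI through a hierarchy of such relaxations. They point out that MDPs satisfy further conditions, such as that of Holt & Klee [HK99], and that no full characterization is known. We address this characterization problem, both for runs of PI and for whole orientations.

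Our first contribution is a converse to Hansen & Zwick's observation (Section 2). **Up to repeating columns, the runs of PI on MDPs are exactly the order-regular matrices.** In the same sense, the orientations produced by MDPs are exactly the AUSOs. Thus every further property of these runs must depend on how many states share a column. For 2-Player Turn-Based Stochastic Games (2TBSGs), two copies of each column always suffice (Section 3).

Our second contribution shows that the problem becomes intractable when repetition is forbidden. **Deciding whether a binary matrix is a run of PI on an MDP is complete for the existential theory of the reals**, even if the matrix is known to be a run on an AUSO (Section 4). Unconditionally, no condition on a bounded number of steps characterizes these runs.

Our third contribution concerns orientations given explicitly, with all $N=2^n$ vertices listed (Section 5). Acyclicity, unique sinks and the Holt–Klee condition can be checked in time polynomial in $N$. **Under the Exponential Time Hypothesis, no polynomial-time condition characterizes the orientations of MDPs**: they cannot be recognized in time $N^{o(\log N)}$, whereas time $N^{O(\log^2N)}$ suffices. Both hardness results also hold for linear programs over combinatorial cubes and for P-matrix Linear Complementarity Problems (P-LCPs). Earlier work is discussed in Section 6.

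## 1 Realizability: problem statement and tools

We first put runs and orientations in a common format. We then recall the necessary conditions and introduce the linear-algebraic setting of our constructions.

### 1.1 Problem statement

An MDP is given by stochastic $n\times n$ matrices $P_0,P_1$, reward vectors $r_0,r_1$ and a discount factor $\gamma\in(0,1)$. The *advantage* of action $b$ in state $k$ is the affine function

$$\alpha_{k,b}(v)=r_b(k)+\gamma(P_bv)_k-v_k .$$

The value $v^\pi$ of a policy $\pi\in\{0,1\}^n$ is the unique solution of the $n$ equations $\alpha_{k,\pi(k)}(v)=0$.

**Definition 1** (Improvement set)**.** We set $T^\pi=\{k:\alpha_{k,1-\pi(k)}(v^\pi)>0\}$. There is a *tie* at $\pi$ if one of these $n$ advantages is zero. State $k$ *prefers* the action $1-\pi(k)$ if $k\in T^\pi$, and $\pi(k)$ otherwise.

One step of PI gives every state its preferred action, and PI stops when $T^\pi=\emptyset$. The visited policies form a *PI-sequence*. An arbitrarily small generic change of the rewards removes all ties, and the improvement sets are then the sets of outgoing directions of an AUSO. We use the same vocabulary for any orientation of the cube.

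A 2TBSG has additional states that belong to a minimizing opponent, who may have any number of actions. The value $v^\pi$ is computed against a best response, so in each of the opponent's states the smallest advantage is zero. Policies and improvement sets refer to the maximizer's states only.

**Definition 2** (Table)**.** A *table* with $n$ columns is a list $(\pi_t,T_t)_{1\le t\le m}$, $m\ge2$, of distinct policies $\pi_t\in\{0,1\}^n$ and sets $T_t\subseteq\{1,\dots,n\}$. An MDP or a 2TBSG *realizes* the table if, for all $t$, there is no tie at $\pi_t$ and $T^{\pi_t}=T_t$.

An orientation gives a table with $2^n$ entries. A binary matrix with distinct rows also gives a table: $\pi_t$ is row $t$, the set $T_t$ consists of the columns where rows $t$ and $t+1$ differ, and $T_m=\emptyset$. Realizing this table means having the matrix as a PI-sequence.

**Problem 1.** Characterize the tables that are realized by MDPs.

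**Definition 3** (Order-regularity)**.** A *witness* for $i<j$ is a column $k\in T_i\setminus T_j$ with $\pi_i(k)\ne\pi_j(k)$. A table is *order-regular* if $T_m=\emptyset$ and every pair $i<j$ has a witness.

For matrices this is Hansen & Zwick's condition, with the usual convention that row $m+1$ equals row $m$.

**Definition 4** (Blow-up)**.** A surjection $\phi:\{1,\dots,n'\}\to\{1,\dots,n\}$ defines the *blow-up* $(\pi_t\circ\phi,\ \phi^{-1}(T_t))_t$ of a table. In other words, each column is repeated one or more times.

### 1.2 Main properties

The following three facts are essentially known [Han12, SS04]. We include their short proofs.

**Proposition 1.** *In an MDP or a 2TBSG, if $v^{\pi'}\not\le v^\pi$, then some $k\in T^\pi\setminus T^{\pi'}$ has $\pi(k)\neq\pi'(k)$.*

*Proof.* Let $k$ maximize $(v^{\pi'}-v^\pi)_k$. This maximum is positive and $\gamma<1$, so every action of $k$ has a strictly smaller advantage at $v^{\pi'}$ than at $v^\pi$. Hence $k$ does not belong to the opponent. Moreover, $\alpha_{k,\pi'(k)}(v^\pi)>0>\alpha_{k,\pi(k)}(v^{\pi'})$, which gives the claim. □

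Values increase along a PI-sequence [HMZ13], so PI-sequences are order-regular.

**Proposition 2.** *An orientation of the cube is an AUSO if and only if its vertices can be listed so that every pair $i<j$ has a witness. The resulting table is order-regular.*

*Proof.* In such a list all edges point forward. Thus the orientation is acyclic, every face has a sink, and $T_m=\emptyset$. Two sinks of one face would have no witness.

Conversely, list an AUSO in topological order. Suppose that $\pi$ precedes $\pi'$ without a witness. If $D$ is the set where they differ, then $D\cap T^\pi\subseteq T^{\pi'}$. Let $\rho$ agree with $\pi$ on $D\cap T^\pi$ and with $\pi'$ elsewhere. Then $\pi'$ is a source of the face spanned by $\pi'$ and $\rho$, and $\pi$ is the sink of the face spanned by $\rho$ and $\pi$. Faces also have unique sources [SzW01]. Acyclicity therefore gives a directed path from $\pi'$ through $\rho$ to $\pi$, a contradiction. □

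**Lemma 3.** *Add new coordinates to an AUSO, keep the preferences of the old coordinates, and let the preferences of the new ones be arbitrary functions of the old coordinates. The result is an AUSO.*

*Proof.* At a sink of a face, the old coordinates form the sink of the projected face, and they determine the new coordinates. A directed cycle cannot change an old coordinate. While the old coordinates are fixed, each new one can move in only one direction. □

### 1.3 Linear models

**Definition 5** (Linear model)**.** A *linear model* consists of $2n$ affine functions $\alpha_{k,b}$ on $\mathbb R^n$ such that, for every policy $\pi$, the equations $\alpha_{k,\pi(k)}(v)=0$ have a unique solution $v^\pi$.

Definitions 1 and 2 apply unchanged. Besides MDPs, linear models include linear programs over combinatorial cubes, where the $\alpha_{k,b}$ are the reduced costs as functions of the dual vector. They also include P-LCPs $w=Mz+q$, with $\alpha_{k,0}=-z_k$ and $\alpha_{k,1}=-w_k$.

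A table prescribes the signs

$$\sigma_{k,b}(t)=\begin{cases}0&\text{if } b=\pi_t(k),\\ +1&\text{if } b\ne\pi_t(k)\text{ and }k\in T_t,\\ -1&\text{otherwise.}\end{cases}$$

A model realizes the table as soon as there are points $v(1),\dots,v(m)$ with

$$\operatorname{sign}\alpha_{k,b}(v(t))=\sigma_{k,b}(t)\quad\text{for all }k,b,t,\tag{1}$$

because the zero signs force $v(t)=v^{\pi_t}$.

Invertible linear changes of coordinates and positive rescalings of the individual functions preserve improvement sets and ties. A model is *Markov* if these operations turn it into an MDP. We call a function $r+\sum_l a_lv_l$ *admissible at $k$* if $a_l\ge0$ for all $l\ne k$ and $\sum_l a_l<0$. It is *strictly* admissible if all these inequalities are strict.

**Lemma 4.**

*(a) If every $\alpha_{k,b}$ is admissible at $k$, these functions form a Markov model.*

*(b) A Markov model is strictly admissible in suitable linear coordinates. Hence every sufficiently small perturbation of it is Markov.*

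*(c) Let $g$ be any affine function of the coordinates of a Markov model. Adding a coordinate $y$ and a state with advantages $-y$ and $g-y$ gives a Markov model.*

*Proof.* (a) Rescale every function so that $\sum_l a_l=\gamma-1$. For $\gamma$ close enough to $1$ we have $a_k\ge-1$ throughout, and $(a+e_k)/\gamma$ is a probability vector.

(b) Start from an MDP and substitute $v=v'-\frac1{2n}(\sum_l v'_l)\mathbf 1$. In each function, every coefficient strictly increases and the sum of the coefficients is halved.

(c) In admissible coordinates, write $g=r+g^+-g^-$, where $g^\pm$ are linear with nonnegative coefficients. Substitute $y=Cv_{\rm new}-g^-$. The new advantages are $g^--Cv_{\rm new}$ and $r+g^+-Cv_{\rm new}$, which are admissible for large $C$. □

We will often specify a model by *gates* $g_k$, meaning that $\alpha_{k,0}=-y_k$ and $\alpha_{k,1}=g_k(y)-y_k$. The value $y$ of a policy $\pi$ then solves $y_k=\pi(k)\,g_k(y)$ for all $k$. State $k$ prefers $1$ if $g_k(y)>0$ and $0$ if $g_k(y)<0$. We say that $k$ is *on* when $\pi(k)=1$.

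## 2 Order-regularity is the only obstruction up to repeated columns

The following theorem solves Problem 1 for runs and orientations when blow-ups are allowed.

**Theorem 1.** *Every order-regular table with $m$ entries and $n$ columns has a blow-up with $n+\binom m2$ columns that is realized by an MDP. Consequently:*

*(i) a binary matrix is order-regular if and only if one of its blow-ups is a PI-sequence of an MDP;*

*(ii) an orientation of the cube is an AUSO if and only if one of its blow-ups is realized by an MDP.*

*Proof.* We first prescribe the value of every state at every time. We then obtain the transitions from a separation argument.

**The values.** Create one state $s=(i,j)$ for each pair $i<j$, and let $\phi(s)$ be a witness for this pair. Put $\beta_t=(8m^2)^{m-t}$ and define

$$h_{(i,j)}=e_j-\beta_ie_i-\sum_{t<m}\beta_te_t\ \in\mathbb R^m .$$

The intended value of $s$ at time $t$ is $v_s(t)=h_s(t)$. Let $C_s$ be the convex cone generated by $\mathbf 1$, $-\mathbf 1$, $-h_s$ and all differences $h_{s'}-h_s$.

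**Two interior directions.** We claim that, for $s=(i,j)$, both $e_i$ and $-e_j$ lie in the interior of $C_s$. By separation, it suffices to prove $c_i<0<c_j$ for every nonzero linear form $c$ that is nonpositive on $C_s$. Such a form satisfies

$$\sum_t c_t=0,\qquad c\cdot h_s\ge0,\qquad c\cdot h_s\ge c\cdot h_{s'}\ \text{ for all }s'.$$

Put $d_t=\beta_tc_t$ for $t<m$. These numbers are not all zero, so we may normalize $\max_t|d_t|=1$. Then $|c_t|\le1/(8m)$ for all $t$, including $t=m$.

Let $\mu=-\min_t d_t$. The inequality $c\cdot h_s\ge0$ reads

$$d_i+\sum_{t<m}d_t\le c_j\le\frac1{8m}.$$

Either $\mu=1$, or one of the $m$ terms on the left equals $1$ while the others are at least $-\mu$. In both cases $\mu\ge1/(2m)$.

Now compare $s$ with $s'=(t,m)$, where $d_t=-\mu$. We get $c_j-d_i\ge c_m+\mu$, so $d_i\le-1/(4m)$. Therefore

$$c_i\le-\frac1{4m\beta_i}<0,\qquad\text{whereas}\qquad \sum_{t<i}|c_t|\le\frac1{8m\beta_i}.$$

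Since the entries of $c$ sum to zero, some $j'>i$ has $c_{j'}>0$. Comparing $s$ with $(i,j')$ gives $c_j\ge c_{j'}>0$. This proves the claim.

**The transitions.** Let $s=(i,j)$, $k=\phi(s)$ and $b=\pi_j(k)$. Since $k$ is a witness, $\sigma_{k,b}(i)=+1$ and $\sigma_{k,1-b}(j)=-1$. For small $\eta>0$, the vectors

$$e_i+\eta\,\sigma_{k,b}\qquad\text{and}\qquad-e_j+\eta\,\sigma_{k,1-b}$$

thus have the sign patterns $\sigma_{k,b}$ and $\sigma_{k,1-b}$, and both are interior to $C_s$.

An interior vector stays in $C_s$ after a small positive multiple of $h_s$ is added to it. Each of the two vectors can therefore be written as

$$r\mathbf 1-\lambda_0h_s+\sum_{s'}\lambda_{s'}(h_{s'}-h_s),\qquad \lambda_0>0,\quad\lambda_{s'}\ge0 .$$

Give the corresponding action of $s$ the advantage $r-\lambda_0v_s+\sum_{s'}\lambda_{s'}(v_{s'}-v_s)$. These functions are admissible at $s$ and satisfy (1). By Lemma 4(a), they define an MDP.

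**The remaining columns.** The cones $C_s$ have nonempty interior, so $\mathbf 1$ and the vectors $h_s$ span $\mathbb R^m$. An affine function can thus take arbitrary values at $v(1),\dots,v(m)$. By Lemma 4(c), we can append one state for each original column, with the required preference at every time. This makes $\phi$ surjective.

**The equivalences.** A witness in a blow-up gives a witness in the original table, so (i) follows from Proposition 1. For (ii), an AUSO has an order-regular listing by Proposition 2. Conversely, suppose that a blow-up of an orientation is realized. Its policies have distinct value vectors, since there are no ties. List them by nondecreasing sum of values and apply Propositions 1 and 2. □

Theorem 1 shows that Hansen & Zwick's relaxation is the strongest of its kind. Consider any statement about which patterns occur among the columns of a matrix, involving any number of rows. If it holds for all PI-sequences of MDPs, then it holds for all order-regular matrices.

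The number of columns in Theorem 1 must grow at least as a power of $m$. Lemma 3 gives at least $2^{2^{n-1}}$ AUSOs in dimension $n$. Orientations of MDPs are P-LCP orientations, of which there are only $2^{O(n'^3)}$ in dimension $n'$ [FGKS14], and there are at most $n^{n'}$ maps $\phi$. Some AUSOs therefore need $n'=\Omega(m^{1/3})$, where $m=2^n$.

## 3 For games, two copies of each column suffice

In a game, the opponent can select different transitions at different times. This removes the need for one state per pair of rows.

**Theorem 2.** *Repeat every column of an order-regular table exactly twice. The resulting table is realized by a 2TBSG in which the opponent has $4n$ states, each with at most $m$ actions. In particular, a binary matrix $A$ is order-regular if and only if $[A\ A]$ is a PI-sequence of a 2TBSG.*

*Proof.* Again we fix the values first.

**The values.** The copies of column $k$ are the states $s=(k,c)$ with $c\in\{0,1\}$. Call $s$ *active* at time $t$ if $\sigma_{k,c}(t)=+1$, and *settled* if $\sigma_{k,1-c}(t)=-1$. These cases are exclusive, and at most $n$ states are active at a time. Order-regularity says that, for $i<t$, some state that is active at time $i$ is settled at time $t$.

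Let $\omega_t(s)$ be $-1$ if $s$ is active, $2n$ if it is settled, and $0$ otherwise. Put

$$\beta_t=(2n+2)^{m-t},\qquad Q=(2n+1)\beta_1,\qquad U=10Q,\qquad v_s(t)=\beta_t\omega_t(s)-U^{m-t}.$$

Any two of the numbers $\beta_t\omega_t(s)$ differ by at most $Q$.

**The opponent's options.** For each state $s=(k,c)$, action $b$ and time $i$ with $\sigma_{k,b}(i)\le0$, define

$$f_{s,b,i}(v)=(\bar v-v_s)-\tfrac14U^{i-m}v_s+r .$$

Here $\bar v$ is the average of $v$ over the states active at time $i$ if $i<m$, and $\bar v=v_s$ if $i=m$. The constant $r$ is chosen so that $f_{s,b,i}(v(i))=\sigma_{k,b}(i)/4$. This function is admissible at $s$. We claim that

$$f_{s,b,i}(v(t))-f_{s,b,i}(v(i))\ge\tfrac12\qquad\text{whenever }t\neq i\text{ and }\sigma_{k,b}(t)\ge0.\tag{2}$$

Let $t<i$. The term $\bar v-v_s$ is nonpositive at time $i$, so it contributes at least $-Q$ to (2). The second term contributes at least $\frac14(U-1-Q)\ge2Q$. Thus (2) holds.

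Let $t>i$. The second term contributes at least $-\frac14U^{i-m}(U^{m-i}+Q)\ge-\frac12$. The first contributes

$$\beta_t\big(\bar\omega_t-\omega_t(s)\big)+\beta_i\big(1+\omega_i(s)\big),\tag{3}$$

where $\bar\omega_t$ is the average of $\omega_t$ over the states active at time $i$. There are two cases.

- If $s$ is not active at time $i$, then (3) is at least $\beta_i-(2n+1)\beta_t\ge1$.
- If $s$ is active at time $i$, then $b=1-c$. The assumption $\sigma_{k,b}(t)\ge0$ then gives $\omega_t(s)\le0$. The average $\bar\omega_t$ has at most $n$ terms, one equal to $2n$ and the others at least $-1$. Hence $\bar\omega_t\ge1$, and (3) is at least $1$.

This proves (2). The index $i=m$ is always available, because $T_m=\emptyset$. It follows that $\min_i f_{s,b,i}(v(t))$ has sign $\sigma_{k,b}(t)$ for every $t$.

**The game.** As in Lemma 4(a), rescale each $f_{s,b,i}$ to the form $r'+\gamma^2p\cdot v-v_s$, with $p$ a probability vector and a common $\gamma$. This preserves the signs of the minima. Action $b$ in state $s$ leads, with reward zero, to an opponent's state $(s,b)$. There, action $i$ gives reward $r'/\gamma$ and moves according to $p$. Against a best response, the advantage of $b$ in $s$ is $\min_if_{s,b,i}$. Hence $v(t)$ is the value of the $t$-th policy on the maximizer's states, and the table is realized.

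The converse for matrices follows from Proposition 1. □

## 4 Recognizing PI-sequences is as hard as real algebra

We now require exactly one state per column. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability over $\mathbb R$ of polynomial equations and inequalities with integer coefficients. It contains NP.

A matrix $\Sigma\in\{\pm1\}^{R\times K}$ has *sign rank at most three* if there are linear forms $p_a$ on $\mathbb R^3$ and vectors $\ell_k\in\mathbb R^3$ with $\operatorname{sign}p_a(\ell_k)=\Sigma_{ak}$ for all $a,k$. Deciding this is $\exists\mathbb R$-complete [BFG+09, BK15], as a consequence of Mnëv's universality theorem [Mnë88].

**Theorem 3.** *Deciding whether a binary matrix is a PI-sequence of an MDP is $\exists\mathbb R$-complete. The problem is $\exists\mathbb R$-hard even for PI-sequences of AUSOs, and even if MDPs are replaced by any class of linear models containing them.*

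*Proof.* For membership, take the data of the MDP and the $m$ value vectors as unknowns in (1).

For hardness, let $\Sigma$ be given. After negating columns, we may assume that its first row is positive. We build a small machine in which a pulse crosses a register twice. We then add states that compare the two passes.

**The machine.** Its states are $X,Y,Z,F$ and the register $1,\dots,2K+1$. For a small $\varepsilon>0$, put

$$D=2\sum_{j=1}^{2K}(-1)^jy_j,\qquad\tau=\varepsilon(y_X+y_Y),$$

and use the gates

$$\begin{aligned}
g_X&=1+D+(1-\varepsilon)y_Y, & g_Y&=1-D+(1-\varepsilon)y_X,\\
g_Z&=-1+\tau, & g_1&=-1+\tau-2y_Z,\\
g_j&=-1-2y_{j-1}\quad(j\ge2), & g_F&=1+2\textstyle\sum_{j=1}^{2K}y_j.
\end{aligned}$$

We check that this model is Markov. With $\tau$ deleted, each of the gates $Z,1,\dots,2K+1,F$ depends only on the earlier ones in this list. By Lemma 4(c) and (b), their advantages are strictly admissible in linear coordinates that do not depend on $\varepsilon$. In these coordinates write $D=E_Y-E_X$, where $E_X,E_Y$ have nonnegative coefficients. After a common rescaling of the coordinates, both coefficient sums are below $1$.

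Set $v_X=y_X+E_X$ and $v_Y=y_Y+E_Y$. The advantages of $X$ become

$$E_X-v_X\qquad\text{and}\qquad1+(1-\varepsilon)v_Y+\varepsilon E_Y-v_X,$$

and those of $Y$ are symmetric. All four are admissible. Restoring $\tau=\varepsilon(v_X+v_Y-E_X-E_Y)$ preserves admissibility for small $\varepsilon$.

**Its run.** Write $[xyz;S]$ for the policy in which $X,Y,Z$ take the actions $x,y,z$ and $S$ lists the other states that are on. PI visits

$$\begin{aligned}
&[100;2],\ [010;3],\ [100;4],\ \dots,\ [100;2K],\ [010;2K+1],\ [110;F],\\
&[111;1,F],\ [111;2],\ [111;3],\ \dots,\ [111;2K+1],\ [111;F].
\end{aligned}\tag{4}$$

This follows from the observations below, which also show that there is no tie.

- If $j$ is the register state that is on, then $y_j=-1$. So $j$ turns off, and $j+1$, if it exists, turns on. Also, $g_F=-1$ if some $j\le2K$ is on, and $g_F=1$ otherwise.
- In the first pass with $j\le2K$, we have $D=-2(-1)^j$. Of $X$ and $Y$, the state that is on has gate value $-1$ and the other has $2+\varepsilon$. They exchange roles.
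- At $[010;2K+1]$, we have $g_Y=1$ and $g_X=2-\varepsilon$. Up to and including this row, $|\tau|=\varepsilon$, so $Z$ and $1$ stay off.
- When $X$ and $Y$ are both on, their values are $1/\varepsilon\pm D/(2-\varepsilon)>0$. Hence $\tau=2$ and $g_Z=1$. Moreover, $g_1=1$ while $Z$ is off, and $g_1=-1$ afterwards.

Call $\rho_k=[100;2k]$ and $\rho'_k=[111;2k]$, for $1\le k\le K$, the *key rows*. No two of them are consecutive. The function

$$\psi=2\sum_{j\text{ odd}}y_j-y_F$$

vanishes at the key rows and is negative at all other rows.

**The matrix.** To obtain $A(\Sigma)$, add to (4) an *observer* column for each row $a$ of $\Sigma$. For every $k$, this column has a $1$ just after $\rho'_k$ if $\Sigma_{ak}=+1$, and just after $\rho_k$ if $\Sigma_{ak}=-1$. All its other entries are $0$.

The matrix is computable in polynomial time. After removing ties from the machine, Lemma 3 shows that $A(\Sigma)$ is a PI-sequence of an AUSO. We prove that it is realizable exactly when $\Sigma$ has sign rank at most three.

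**From a realization to sign rank three.** Suppose that some linear model realizes $A(\Sigma)$. Regard its advantages as linear forms on $\mathbb R^{n+1}$, evaluated at the vectors $(1,v)$. Let $\rho$ be the policy in which only $X$ is on. The $n$ forms $\alpha_{s,\rho(s)}$ are linearly independent, so

$$W=\{z:\alpha_{s,\rho(s)}(z)=0\text{ for all }s\notin\{Y,Z\}\}$$

has dimension three.

Let $z_k,z'_k$ be the vectors $(1,v)$ at the rows $\rho_k,\rho'_k$. They satisfy all the equations of $W$ except $\alpha_{2k,0}=0$. This last form is positive at both, because state $2k$ is about to turn off. Rescale $z_k$ and $z'_k$ by positive numbers so that it equals $1$ at both. Then $\ell_k=z'_k-z_k$ lies in $W$.

The form $\alpha_{a,1}$ has sign $\Sigma_{ak}$ at $z'_k$ and the opposite sign at $z_k$. It therefore has sign $\Sigma_{ak}$ at $\ell_k$, and $\Sigma$ has sign rank at most three.

**From sign rank three to an MDP.** Define $W,z_k,z'_k$ in the same way for the machine alone. Here $y_{2k}=-1$ at both key rows, and $\ell=z'_k-z_k$ is a nonzero vector of $W$ that does not depend on $k$.

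Take forms $p_a$ and vectors $\ell_k$ representing $\Sigma$. Since the first row is positive, we can arrange that $\ell_k=(1,\xi_k,\xi'_k)$. Complete $\ell$ to a basis $\ell,w,w'$ of $W$, and identify $\mathbb R^3$ with $W$ through the basis $\ell,\delta w,\delta w'$. As $\delta\to0$, all $\ell_k$ tend to $\ell$.

We now perturb the machine so that the vector at row $\rho'_k$ becomes a positive multiple of $z_k+\ell_k$. This vector is close to $z'_k$. It satisfies all the equations of $\rho'_k$ except those of $Y$, $Z$ and $2k$, where the errors tend to zero. Its coordinate $y_{2k}$ is $-1$ and its coordinate $y_Z$ is close to $1$. We can thus cancel the errors by adding small multiples of $y_{2k}$ to $g_Y$ and $g_Z$, and a small multiple of $y_Z$ to $g_{2k}$.

These changes do not affect $z_k$, where $Y$ and $Z$ are off. They do not affect the values at the other key rows either, where $2k$ is off. We make them for all $k$. For small $\delta$, the machine is still Markov by Lemma 4(b). By continuity it still runs through (4), and $\psi$ keeps its signs.

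Finally, $z_1,\dots,z_K$ are linearly independent modulo $W$. So each $p_a$ extends from $W$ to a linear form $g_a$ with

$$g_a(z_k)=-\tfrac12p_a(\ell_k),\qquad\text{and hence}\qquad g_a(z_k+\ell_k)=\tfrac12p_a(\ell_k).$$

Adding a large multiple of $\psi$ makes $g_a$ negative at all non-key rows. Appending the gates $g_a$ by Lemma 4(c) gives an MDP that realizes $A(\Sigma)$. □

Unless $\mathrm{NP}=\exists\mathbb R$, PI-sequences of MDPs therefore have no characterization by efficiently checkable certificates. Order-regularity examines two entries of a table at a time. The next statement excludes all higher-order versions of it, without any complexity assumption.

**Corollary 5.** *For every $q\ge3$, some PI-sequence of an AUSO with $O(q)$ rows and columns is realized by no MDP, although any $q$ entries of its table are realized by an MDP.*

*Proof.* Let $K=q+1$. Describe each row of $\Sigma$ by its set of positive entries. Take the full set, the empty set, all singletons, and all edges of a cycle on $\{1,\dots,K-1\}$.

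In a representation of rank three, the full set lets us view the $\ell_k$ as points of a plane. The singletons force them to be the vertices of a convex $K$-gon, and each listed pair must be a side. This is impossible, because a cycle contains no shorter cycle.

After deleting any column $k$, a convex $(K-1)$-gon does represent the matrix. Refilling that column with a generic point gives a matrix $\Sigma'$ of sign rank at most three. The tables of $A(\Sigma)$ and $A(\Sigma')$ can differ only at $\rho_k$, $\rho'_k$ and their two successors. These $K$ groups of entries are disjoint, so any $q$ entries avoid one of them. □

## 5 No polynomial-time test recognizes the cubes of MDPs

Theorem 3 leaves room for a criterion that inspects the whole cube, as the Holt–Klee condition does. To exclude this, we encode a formula of size $L$ in a cube of dimension only $O(\sqrt L)$.

The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{c\nu})$. It implies that formulas with $L$ clauses cannot be decided in time $2^{o(L)}$ [IPZ01]. By the usual splitting of variables, we may assume that every variable occurs in at most three clauses and that every clause has two or three literals, on distinct variables.

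**Theorem 4.** *Whether a given orientation of the $n$-cube is realized by an MDP can be decided in time $2^{O(n^3)}$. Under ETH, it cannot be decided in time $2^{o(n^2)}$, even for AUSOs. The lower bound holds for every class of linear models that contains the MDPs.*

*Proof.* For the upper bound, take as unknowns the $O(n^2)$ coefficients of $2n$ admissible functions. By Cramer's rule, each of the $n2^n$ prescribed signs is a polynomial inequality of degree $O(n)$. A system of $s$ inequalities of degree at most $d$ in $u$ unknowns can be decided in time $(sd)^{O(u)}$, times a polynomial in the length of the coefficients [Ren92]. This gives $2^{O(n^3)}$.

For the lower bound, we translate a formula into a system of inequalities and then pack this system into a small cube.

**The system.** Build a graph $G$ with a 4-cycle $x_1x_2x_3x_4$ for each variable $x$. For each clause $C$, add a node $C$ adjacent to $x_1$ for every variable $x$ of $C$.

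A clause with literals $l_0,\dots,l_{p-1}$ also gets *probes* $a_0,\dots,a_{p-1}$, with indices modulo $p$. Probes carry signs on some edges. If $x$ is the variable of $l_i$, then:

- on the edge $Cx_1$, the probe $a_i$ has sign $+$ and $a_{i+1}$ has sign $-$;
- on the edges $x_1x_2,\ x_2x_3,\ x_3x_4,\ x_4x_1$, the probe $a_i$ has signs $(+,-,+,-)$ if $l_i=x$, and $(-,+,-,+)$ if $l_i=\neg x$. The probe $a_{i+1}$ has the opposite signs.

Each probe $a$ thus carries a sign on every edge inside a set $U_a$ of nine nodes, formed by its clause and two cycles.

A *solution* consists of real numbers $\xi_a(u)$ for $u\in U_a$ and, for each edge $e=uu'$, a function

$$f_e(\xi,\xi')=\lambda\xi+\lambda'\xi'+\kappa,\qquad\lambda,\lambda'>0,$$

such that $f_e(\xi_a(u),\xi_a(u'))$ has the prescribed sign whenever $e\subseteq U_a$.

**A solution satisfies the formula.** The equation $f_e=0$ defines a decreasing affine map from the coordinate at one end of $e$ to the coordinate at the other. Let $\Phi_x$ be the composition of these maps around the cycle of $x$, starting at $x_1$. Chaining the four inequalities shows that $\Phi_x(\xi)-\xi$ is positive at $\xi_a(x_1)$ if $a$ has signs $(+,-,+,-)$, and negative if $a$ has the opposite signs.

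Declare $x$ true when the slope of $\Phi_x$ exceeds $1$. If $l_i$ is false, then for either polarity $\xi_{a_i}(x_1)<\xi_{a_{i+1}}(x_1)$. The signs on $Cx_1$ then force $\xi_{a_i}(C)>\xi_{a_{i+1}}(C)$. This cannot hold for all $i$, so every clause has a true literal.

**A satisfying assignment gives a solution.** Let $\delta>0$ be small. For a variable $x$, put $\theta=1$ if it is true and $\theta=-1$ otherwise. On the first three edges of its cycle, let $f_e$ be the sum of the two coordinates. On the last edge, use $\xi(x_4)+(1-4\theta\delta)\xi(x_1)$.

For a probe with signs $\varsigma\cdot(+,-,+,-)$ on this cycle, where $\varsigma=\pm1$, set

$$\big(\xi(x_1),\dots,\xi(x_4)\big)=\mu\varsigma\,\big(\theta,\ -\theta+\delta,\ \theta-2\delta,\ -\theta+3\delta\big).$$

Here $\mu=3$ if the corresponding literal is true, and $\mu=1$ otherwise. The four functions take the values $\mu\varsigma\delta\,(1,-1,1,-1)$, as required.

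The difference $d_i=\xi_{a_i}(x_1)-\xi_{a_{i+1}}(x_1)$ is $6$ if $l_i$ is true and $-2$ otherwise. Its mean over a clause is therefore positive. Choose the numbers $\xi_{a_i}(C)$ so that every $d_i+\xi_{a_i}(C)-\xi_{a_{i+1}}(C)$ equals this mean. Then a function $\xi(x_1)+\xi(C)+\kappa$ gives the required signs on $Cx_1$.

As $\delta\to0$, this solution stays bounded and all coefficients $\lambda,\lambda'$ tend to $1$.

**Packing.** Form a graph $H$ from $G$ by joining each probe $a$ to every node that lies in $U_a$ or is adjacent to $U_a$. It has $O(L)$ vertices and maximum degree $\Delta=O(1)$.

There is a proper coloring $\chi$ of $H$ with $O(\sqrt L)$ colors in which every pair of colors appears on at most one edge [LM87]. To find one, put $r=\lceil\sqrt{|V(H)|}\,\rceil$ and color greedily. Keep the color classes of size at most $r$, and give different colors to vertices within distance two. At each step, these two rules exclude at most $r+\Delta^2$ colors, and the pairs already used exclude at most $\Delta^2r$ more.

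The cube has one *control* coordinate and one *observer* coordinate for each color. Give the nodes of $G$ distinct labels $o_u\in\{1,2,4,\dots\}$. For an observer $c$ and a control $j$, there is at most one pair $(a,u)$ with $u\in U_a$, $\chi(a)=c$ and $\chi(u)=j$. Put $o_{cj}=o_u$ if this pair exists, and $o_{cj}=0$ otherwise.

All controls always prefer $1$. The preference of an observer $c$ depends on the set $S$ of controls that are on.

- If $|S|\le1$, it prefers $0$.
- If $S=\{j,k\}$ with $j=\chi(u)$ and $k=\chi(u')$ for an edge $uu'$ of $G$, consider
$$o_{cj}+o_{ck}-o_u-o_{u'}.\tag{5}$$
The observer prefers $1$ if (5) is positive and $0$ if it is negative. If (5) is zero, uniqueness of binary expansions gives $u\in U_a$ and $u'\in U_{a'}$ for probes $a,a'$ of color $c$. Both probes are adjacent to $u'$ in $H$, so $a=a'$. The observer then prefers $1$ exactly when $a$ has sign $+$ on $uu'$.
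- In all other cases, it prefers $1$.

By Lemma 3, this is an AUSO. It has dimension $O(\sqrt L)$ and can be written down in time $2^{O(\sqrt L)}$.

**A realization gives a solution.** In a linear model that realizes this AUSO, use the affine coordinates $y_s=-\alpha_{s,0}$. When only a set $S$ of controls is on, the value $y$ is positive on $S$ and zero elsewhere. The function $\alpha_{c,1}$ is negative at $y=0$, so we can rescale it to the form $-2+\sum_sw_{cs}y_s$.

Put $\xi_a(u)=w_{\chi(a)\chi(u)}$. For an edge $e=uu'$, put $f_e(\xi,\xi')=y_{\chi(u)}\xi+y_{\chi(u')}\xi'-2$, where $y$ is the value at $S=\{\chi(u),\chi(u')\}$. If $e\subseteq U_a$, then (5) vanishes for $c=\chi(a)$, so the sign is the prescribed one. We obtain a solution, and the formula is satisfiable.

**A satisfying assignment gives an MDP.** Take the solution with parameter $\delta$ constructed above. Put $\xi_{cj}=\xi_a(u)$ when the pair $(a,u)$ exists, and $\xi_{cj}=0$ otherwise. Use the gates

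$$g_j=1+\sum_{k\ne j}\nu_{jk}y_k,\qquad g_c=-2+\sum_j\big(1+\delta o_{cj}+\delta^2\xi_{cj}\big)y_j,$$

where $j,k$ range over the controls. Independently for each pair $S=\{j,k\}$, we can prescribe the value $(y_j,y_k)$ near $(1,1)$ by taking $\nu_{jk}=(y_j-1)/y_k$ and $\nu_{kj}=(y_k-1)/y_j$.

If the pair comes from an edge $e=uu'$ with $f_e=\lambda\xi+\lambda'\xi'+\kappa$, prescribe

$$(y_j,y_k)=\zeta\,(\lambda,\lambda'),\qquad\zeta=\frac2{\lambda(1+\delta o_u)+\lambda'(1+\delta o_{u'})-\delta^2\kappa}.$$

At this pair,

$$g_c=\zeta\delta\big[\lambda(o_{cj}-o_u)+\lambda'(o_{ck}-o_{u'})\big]+\zeta\delta^2f_e(\xi_{cj},\xi_{ck}).$$

If (5) is nonzero, this has the sign of (5) for small $\delta$. If (5) is zero, both differences in the bracket vanish, and the sign is that of the probe. For all other pairs, prescribe $y_j=y_k=1+\delta$, which gives $g_c>0$.

As $\delta\to0$, all $\nu_{jk}$ tend to zero. The limiting model is Markov by Lemma 4(c), so the model is Markov for small $\delta$ by Lemma 4(b). At every policy, $g_j\to1$ and $g_c\to|S|-2$, which gives all the remaining preferences.

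Thus the AUSO is realized by an MDP if the formula is satisfiable, and by no linear model otherwise. A test running in time $2^{o(n^2)}$ would decide the formula in time $2^{o(L)}$. □

## 6 The question goes back to Linear Programming and complementarity

Stickney & Watson [StW78] introduced the cube orientations of P-LCPs, and Szabó & Welzl [SzW01] studied unique sink orientations in their own right. Holt & Klee [HK99] found a further condition on the orientations of linear programs: every $d$-dimensional face has $d$ internally disjoint directed paths from its source to its sink. Together with acyclicity and unique sinks, it is sufficient in dimension three [MK00].

Counting arguments show that these conditions are far from sufficient for large cubes, both for linear programs [Dev04] and for P-LCPs [FGKS14]. These are the closest earlier results to Sections 4 and 5, but they leave open whether other conditions could complete the list. Exact descriptions through hidden K-matrices are known [ML88, Kla14], and Lemma 4 belongs to that theory. Such descriptions still quantify over real matrices.

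For PI, the upper bounds of [MS99, HGDJ14] use only combinatorial properties. Exponentially long sequences were constructed for AUSOs [SS05] and for order-regular matrices [GHDJ14] without being realized by MDPs or games. Likewise, the hard instances in the recent superpolynomial query lower bound for AUSOs are not guaranteed to be realizable [BDM26]. We are not aware of an earlier converse to the order-regularity condition.

Several of our ingredients have precedents. Obtaining nonnegative transitions from a polyhedral cone, as in Section 2, is familiar from positive realization theory [BF04]. The alternating states $X,Y$ of Section 4 follow the column pattern of Schurr & Szabó [SS05] and the cycle gadgets of Friedmann and Fearnley [Fri09, Fea10]. Colorings of the kind used in Section 5 were applied to lower bounds with quadratic exponents in [ALSZ17].

## 7 Summary and perspectives

The structure that MDPs impose on PI has two parts. The part that survives the repetition of states is described completely by order-regularity for runs, and by the AUSO axioms for orientations. The part that depends on the number of states encodes real algebraic geometry. The results are collected below.

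| | Runs of PI | Whole orientations |
|---|---|---|
| MDPs, columns repeated | all order-regular matrices | all AUSOs |
| 2TBSGs, columns doubled | all order-regular matrices | all AUSOs |
| MDPs, one state per column | recognition is $\exists\mathbb R$-complete | recognition in time $N^{O(\log^2N)}$, and not $N^{o(\log N)}$ under ETH |

The realizations of Theorems 1 and 2 grow with the length of the table, so they give no new bound on the running time of PI in terms of the size of the instance. They show that any argument going beyond order-regularity has to count states.

Three questions remain. The worst-case size of the blow-up in Theorem 1 lies between $\Omega(m^{1/3})$ and $n+\binom m2$. The exponent in Theorem 4 lies between $n^2$ and $n^3$. Finally, we do not know which tables are realized by 2TBSGs without doubling, since our rank arguments do not apply once the opponent has arbitrarily many states.
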